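# Kernel density estimation from stationary negatively associated sequences can beat the independent rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to the borderline case, how slowly pairwise dependence must decay before negative association can improve the rate of the kernel density estimator. Let $\alpha_j$ be the uniform distance between the distribution function of $(X_1,X_{1+j})$ and the product of its marginals. If $\alpha_j=o(j^{-2})$, the density is bounded and continuous, and the kernel is nonnegative and of bounded variation, the variance is asymptotically at least that for independent data. For every $a<2$ we construct a strictly stationary, negatively associated sequence with any prescribed bounded density and $\alpha_j=O(j^{-a})$, whose stochastic error is at most $n^{-\gamma}(nh)^{-1/2}$ outside an event of probability $O(\exp(-n^\gamma))$. Here $\gamma>0$ is small and the kernel has compact support. The bound is uniform over a prescribed interior interval and over bandwidths $n^{-1+\delta}\le h\le n^{-\delta}$, with $\delta>0$ prescribed.

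*AMS Subject Classification:* 62G07; 62G20; 60E15

*Keywords:* Exponential inequality; Kernel estimation; Lower bound; Negative association; Stationarity.

## 1. Introduction

Negative association (NA), studied by Joag-Dev and Proschan [8], can only decrease the variance of a sum of increasing functions of the observations. A kernel is not monotone, and the known exponential bounds for the density estimator treat the dependence as a cost. Jabbari Nooghabi [6], following Henriques and Oliveira [5], obtained under covariance conditions an exponent of order $nh_n^2$ divided by a block length. For a class containing NA sequences, Ba et al. [1] recently bounded the uniform stochastic error by a multiple of $(\log n/(nh_n^2))^{1/2}$. Under further assumptions, Roussas [12] recovered the limiting variance of the independent case.

We ask whether the independent rate is the limit of such improvements. Theorem 4.1 shows that it is, in integrated variance and for Lipschitz kernels, under both covariance structures considered in [6]. It also gives a pointwise lower bound when $\alpha_j=o(j^{-2})$. Our main result, Theorem 4.2, shows that the exponent 2 is sharp. For each $a<2$, some stationary NA sequence with $\alpha_j=O(j^{-a})$ improves on the independent rate by a power of $n$, on interior intervals and for compactly supported kernels. The power is small, and we do not determine its best value. The gain concerns deviations of order $(nh)^{-1/2}$, not deviations of fixed size.

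The closest earlier results concern designed samples. Ben Abdellah et al. [2] obtained faster rates by stratification and randomized quasi-Monte Carlo, and Lemieux [10] studied pairwise negative dependence of scrambled nets. The deterministic error bounds of low-discrepancy designs are impossible for stationary NA sequences (Remark 2). We therefore balance Haar coefficients only approximately, as Dwivedi et al. [3] do in online thinning. The balancing may create positive dependence, which we cancel by a weak negative interaction between extreme observations. To verify NA we use a discrete analogue of the Gaussian interpolation in Joag-Dev, Perlman and Pitt [7], built on the matching polynomial of Heilmann and Lieb [4].

Section 2 contains the assumptions and the construction. In Section 3 we prove that the sequence is NA and estimate its fluctuations. The two theorems are in Section 4, and Section 5 gives examples.

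## 2. Definitions, assumptions and some lemmas

Let $\{X_i\}$ have common density $f$ and distribution function $F$.

**Definition 2.1:** The kernel estimator with bandwidth $h$ is
$$\hat f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

**Definition 2.2:** The sequence is NA if $\operatorname{Cov}(g(X_A),g'(X_B))\le0$ for all disjoint finite sets $A,B$ and all bounded, coordinatewise nondecreasing $g,g'$.

We use the following assumptions.

**A1.** $\{X_i\}$ is strictly stationary and NA, and $f$ is continuous and bounded by $M$.

**A2.** $K$ is a right-continuous probability density of finite total variation $V$.

**Remark 1.** Put $G_j(s,t)=P(X_1\le s,X_{1+j}\le t)-F(s)F(t)$ and $\alpha_j=\sup|G_j|$. Covariances enter [6] through the bound $\alpha_j\le C|\operatorname{Cov}(X_1,X_{1+j})|^{1/3}$, which is (2.1) there. Hoeffding's identity gives, for right-continuous $\psi$ of bounded variation,
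$$\operatorname{Cov}(\psi(X_1),\psi(X_{1+j}))=\iint G_j\,d\psi\,d\psi.\tag{2.1}$$
It also holds for $\psi(x)=x$ if $EX_1^2<\infty$.

For a function $u$ on $\{-1,1\}^r$, let $\nabla_iu$ be its value with coordinate $i$ equal to $1$ minus its value with that coordinate equal to $-1$. Let $E_0$ denote uniform expectation.

**Lemma 2.1.** Let $\kappa_{ij}=\kappa_{ji}\ge0$ and $\sum_{j\ne i}\kappa_{ij}\le1/4$ for all $i$. For finite $T$ put
$$Q_T(s)=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}(-\kappa_{ij}s_is_j),\qquad s\in\{-1,1\}^T,$$
where $\mathcal M$ ranges over all families of disjoint pairs in $T$, including the empty family. Then the $2^{-|T|}Q_T$ form a consistent family of probability laws. Under them $ES_i=0$, $ES_iS_j=-\kappa_{ij}$, and
$$\frac{\partial}{\partial\kappa_{ij}}Eu(S)=-\tfrac14E\nabla_i\nabla_ju(S).\tag{2.2}$$
If $A,B$ are disjoint and $\kappa$ vanishes on $A\times B$, then $S_A$ and $S_B$ are independent.

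**Proof.** As in [4],
$$Q_T=Q_{T\setminus i}-\sum_{j\in T\setminus i}\kappa_{ij}s_is_jQ_{T\setminus\{i,j\}}.$$
Induction gives $Q_T>0$ and $|Q_T/Q_{T\setminus i}-1|\le1/2$. Averaging over $s_i$ gives consistency. Formula (2.2) follows from $\partial Q_T/\partial\kappa_{ij}=-s_is_jQ_{T\setminus\{i,j\}}$. The other claims are immediate from the definition. □

**Lemma 2.2.** For functions $u,v$ on $\{-1,1\}^r$ with $E_0v=0$,
$$|E_0uv|\le\tfrac14\sum_i\|\nabla_iv\|_\infty E_0|\nabla_iu|.\tag{2.3}$$
If two laws $\mu,\mu'$ have densities in $[1/\nu,\nu]$ relative to the uniform law, then
$$|\mu(u)-\mu'(u)|\le\nu^2\sum_i\mu(|\nabla_iu|).\tag{2.4}$$

**Proof.** The martingale differences of $u$ are $\frac12\xi_iE_0(\nabla_iu\mid\xi_1,\dots,\xi_{i-1})$, and likewise for $v$. This gives (2.3). For (2.4), take for $v$ the difference of the densities. □

We now describe the construction. Fix $a\in(1,2)$, $\delta\in(0,1/2)$ and $q\in(0,1/4)$. Choose $0<\varepsilon\le\delta/100$ so small that
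$$b:=\frac{2-\varepsilon}{1+26\varepsilon}>a+102\varepsilon.$$
For $k\ge0$ put
$$p_k=2^{-k},\quad H_k=2^{\varepsilon k},\quad\sigma_k=H_k^{12},\quad L_k=H_k^{25}/p_k,\quad R_k=H_k^{26}/p_k,\quad N_k=16H_k^{26}.$$
We omit $k$ when it is clear. A large integer $k_0$ will be fixed in Lemma 3.3. Until then, constants do not depend on $k_0$.

Fix a smooth even function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{(-1,1)}$. At level $k$ define
$$w(r,s)=1+H^3\chi(r/N)\chi(s/\sigma),\qquad\rho_r(\xi)=w(r,\xi_1+\dots+\xi_r)/Z_r,$$
where $\xi\in\{-1,1\}^r$ and $Z_r$ makes $E_0\rho_r=1$. Thus $\rho_r=1$ for $r\ge N$, and always $(2H^3)^{-1}\le\rho_r\le2H^3$.

The *cells* of level $k$ are the dyadic subintervals of $[0,1)$ of length $p_k$.

1. Each site $i\in\mathbb Z$ independently receives one of the labels $-,+,*$, with probability $q$ each. Otherwise it is labelled *active*, and its level-0 cell is $[0,1)$.
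2. Suppose the level-$k$ cells are known. Independently for each cell $c$, cut each edge of $\mathbb Z$ independently with probability $1/L_k$. The resulting intervals are the *windows* of $c$. The sites of such a window whose cell is $c$ form a *group*.
3. The groups independently draw digits $\xi_i^k=\pm1$ for their members. A group of size $r$ is *balanced* if $k\ge k_0$, $r<N_k$, and its window has at most $R_k$ sites. It then uses the density $\rho_r$. Other groups use the uniform law. Site $i$ passes to the right or left half of its cell according as $\xi_i^k=1$ or $-1$.
4. Independently of all this, draw signs $S_i$ from Lemma 2.1, with $\kappa_{ij}=\kappa(i-j)$ given by (3.7) below.

For an active site, let $Y_i\in[0,1]$ be the limit of its cells. Put $Y_i=-1$ for label $-$ and $Y_i=2$ for label $+$. For label $*$, put $Y_i=-1$ or $2$ according as $S_i=-1$ or $1$.

The sequence $Y$ is strictly stationary. Since $\rho_r$ is even, each digit is fair given the preceding levels and the current cuts. Hence an active $Y_i$ is uniform on $[0,1]$.

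**Lemma 2.3.** Let $\bar\rho_{r+1}$ be the average of $\rho_{r+1}$ over its last coordinate. Uniformly in $r$ and $\xi$, we have $\rho_{r+1}(\xi,\pm1)/\rho_r(\xi)=1+O(H^{-9})$. Moreover, for every $u$,
$$|E_0(\bar\rho_{r+1}-\rho_r)u|\le CH^{-27}\sum_iE_0(\rho_r|\nabla_iu|).\tag{2.5}$$

**Proof.** The first claim follows from $w\ge1$ and $|w(r+1,s\pm1)-w(r,s)|\le CH^3/\sigma$. Next put
$$e(s)=\tfrac12\{w(r+1,s+1)+w(r+1,s-1)\}-w(r,s).$$
As $N\ge\sigma^2$, we have $|e|\le CH^3/\sigma^2$ and $|e'|\le CH^3/\sigma^3$. Also $Z_{r+1}-Z_r=E_0e$, and
$$\bar\rho_{r+1}-\rho_r=e/Z_{r+1}+w\,(Z_{r+1}^{-1}-Z_r^{-1}).$$
Thus $|\nabla_i(\bar\rho_{r+1}-\rho_r)|\le CH^6/\sigma^3$. Apply (2.3) and $1\le2H^3\rho_r$. □

Level $k$ involves only distances up to $R_k+1$. Consequently, the law of the first $m$ levels at finitely many sites is unchanged if $\mathbb Z$ is replaced by a sufficiently large finite interval $\Lambda$.

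Call a site *detached* if it is left out of all groups and draws independent fair digits. Its label and digits are then independent of everything else. Fix $\tau>1$ with $\tau^9\le2$ and $\tau^3<2^\varepsilon$.

**Lemma 2.4.** Let $k_0$ be large. In the construction on $\Lambda$ with $m$ levels, detaching one more site changes the probability of each outcome by a factor in $[1/\tau,\tau]$. This also holds when the construction starts from given cells at any level. In particular, for a level-$k$ cell $c$ and any $n$ sites,
$$P(\text{at least }r\text{ of these sites have cell }c)\le(2enp_k/r)^r.\tag{2.6}$$

**Proof.** A site belongs to at most one group per level. By Lemma 2.3, the factor is $\prod_{k\ge k_0}(1+O(H_k^{-9}))$, which tends to 1 as $k_0\to\infty$. Hence $r$ specified sites all have cell $c$ with probability at most $(2p_k)^r$. A union bound gives (2.6). □

## 3. Some preliminary results

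In the next two lemmas the signs are fixed. We work on $\Lambda$ with $m$ levels, and an active $Y_i$ is the left endpoint of its last cell. Constants do not depend on the signs, $\Lambda$ or $m$.

A level-$k$ *configuration* $\omega$ lists the labels and the level-$k$ cells. We write $E_\omega$ for expectation when the construction starts from $\omega$. For a bounded nondecreasing function $g$ of $Y$, put
$$D_ig=g|_{Y_i=2}-g|_{Y_i=-1},\qquad O_i^kg=g|_{Y_i=\sup c}-g|_{Y_i=\inf c},$$
where $c$ is the level-$k$ cell of $i$. Set $O_i^kg=0$ if $i$ is inactive. Write $i\sim l$ if $i,l$ have the same level-$k$ cell.

With $k^*=\max(k,k_0)$ and $\theta=2^{\varepsilon-2}$, define for real $d$
$$\beta_k(d)=\sum_{j\ge k^*}\theta^{j-k}1\{d\le R_k+\dots+R_j\},\qquad\Gamma_k(d)=\frac{R_k^b}{(R_{k^*}+|d|)^b}.$$
The function $\beta_k$ is nonincreasing, and
$$\beta_k(d)=1\{k\ge k_0,\ d\le R_k\}+\theta\beta_{k+1}(d-R_k).\tag{3.1}$$
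Since $\theta^{j-k}=(R_k/R_j)^b$, $R_k+\dots+R_j\le2R_j$ and $b>1$, we have on $\mathbb Z$
$$\beta_k(|d|)+\beta_{k+1}(|d|)\le C\Gamma_k(d),\qquad\sum_d\Gamma_k(d)\le CR_k,\qquad\Gamma_k*\Gamma_k\le CR_k\Gamma_k.\tag{3.2}$$

The first lemma bounds the effect of one site through all later levels.

**Lemma 3.1.** Let $k_0$ be large and let $g$ be bounded and nondecreasing.

(i) Let $l$ be active in a level-$k$ configuration $\omega$, and obtain $\omega^\circ$ by giving $l$ the label $+$. If $g$ does not depend on $Y_l$, then
$$|E_\omega g-E_{\omega^\circ}g|\le\sum_{i\ne l,\ \omega_i=\omega_l}\beta_k(|i-l|)E_{\omega^\circ}O_i^kg.$$

(ii) If level-$(k+1)$ configurations $\omega,\omega'$ differ only in the digit $\xi_l^k$, then
$$|E_\omega g-E_{\omega'}g|\le3E_\omega\Big[O_l^kg+\sum_{i\ne l,\ i\sim l}\beta_{k+1}(|i-l|)O_i^kg\Big].$$

(iii) If level-0 configurations $\omega,\omega'$ differ only at $l$, then
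$$|E_\omega g-E_{\omega'}g|\le3E_\omega\Big[D_lg+\sum_{i\ne l}\beta_0(|i-l|)D_ig\Big].$$

**Proof.** We first show that (i) at level $k+1$ implies (ii). Let $\tilde g$ be $g$ averaged over $Y_l$, with the law that $Y_l$ has when $l$ is detached and starts from $\omega$. Under either configuration, $|g-\tilde g|\le O_l^kg$. Lemma 2.4 gives $E_{\omega'}O_l^kg\le2E_\omega O_l^kg$. Now compare both $E_\omega\tilde g$ and $E_{\omega'}\tilde g$ with $E_{\omega^\circ}\tilde g$ by (i). The two sums involve disjoint sets of sites, and
$$E_{\omega^\circ}O_i^{k+1}\tilde g\le\tau E_\omega O_i^{k+1}g\le\tau E_\omega O_i^kg.$$
This proves (ii). The same argument, with $|g-\tilde g|\le D_lg$, derives (iii) from (i) at level 0.

We prove (i) by downward induction. It is trivial at level $m$. For $k<m$, let $\zeta$ be the next configuration and put $u(\zeta)=E_\zeta g$. Then
$$E_\omega g-E_{\omega^\circ}g=E_\omega[u(\zeta)-u(\zeta^\circ)]+[E_\omega u(\zeta^\circ)-E_{\omega^\circ}u(\zeta)].$$

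Apply the induction hypothesis to the first term. If $l$ is detached, it chooses the same half as a given site of its cell with probability $1/2$, independently of the rest. If $i$ is detached, averaging $O_i^{k+1}g$ over its digit gives $O_i^kg/2$. By Lemma 2.4, the first term is therefore bounded in absolute value by
$$\frac{\tau^3}{4}\sum_{i\ne l,\ \omega_i=\omega_l}\beta_{k+1}(|i-l|)E_{\omega^\circ}O_i^kg.$$

For the second term, condition on the cuts and on the digits outside the group of $l$. The conditional difference vanishes unless $k\ge k_0$, the window has at most $R$ sites, and the number $r$ of other members is less than $N$. In that case their digits have density $\bar\rho_{r+1}$ under $\omega$ and $\rho_r$ under $\omega^\circ$. By (2.5) and (ii), the second term is bounded by
$$C1\{k\ge k_0\}H^{-27}\sum_{i\ne l,\ \omega_i=\omega_l}\big[1\{|i-l|\le R\}+N\beta_{k+1}(|i-l|-R)\big]E_{\omega^\circ}O_i^kg.$$
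Since $NH^{-27}=16/H$ and $\tau^3/4<\theta$, relation (3.1) completes the induction for large $k_0$. □

Let $g,g'$ now be bounded nondecreasing functions of $Y_A,Y_B$, with $A\cap B=\emptyset$. Arrange the variables in *stages*: the labels, the level-0 cuts, the level-0 digits, the level-1 cuts, and so on. The label stage counts as level 0, and inactive sites have digit 0.

Fix a stage and $t\in[0,1]$. Reveal all earlier stages, and reveal each variable of the current stage independently with probability $t$. Complete the construction twice, conditionally independently given what was revealed. Write $\langle\cdot\rangle$ for the resulting expectation. Expressions in $g$ are evaluated in the first copy, and those in $g'$ in the second. Put
$$\Psi(t)=\langle gg'\rangle,\qquad\Delta_{ij}=\langle D_ig\,D_jg'\rangle.$$
Define $\Delta^*_{ij}$ like $\Delta_{ij}$, but restricted to the event that $i$ has label $*$ in the first copy and $j$ has label $*$ in the second. Both vanish unless $i\in A$ and $j\in B$.

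**Lemma 3.2.** There is a constant $C_0$, independent of $k_0$, such that in every stage of level $k$,
$$\Psi'(t)\le C_0H_k^{102}p_k^2\sum_{i,j}\Gamma_k(i-j)\Delta^*_{ij}.$$

**Proof.** *Step 1: differentiation.* Let $z_e$ be a variable of the stage. Let $u_e(z)$ be the conditional expectation of $g$ given the other revealed variables and $z_e=z$. Define $u'_e$ similarly from $g'$. Differentiating the probabilities of the revealed sets shows that $\Psi'(t)$ is the sum over $e$ of the expected conditional covariance of $u_e(z_e)$ and $u'_e(z_e)$.

This covariance is at most $v_e\operatorname{osc}(u_e)\operatorname{osc}(u'_e)$, where $v_e=1/L$ for a cut and $v_e=1$ otherwise. We shall find $W_eg\ge0$ such that
$$\operatorname{osc}(u_e)\le E(W_eg\mid\text{the other revealed variables},\ z_e=z)\quad\text{for every possible }z.$$
Such a bound applies whether or not $z_e$ is revealed. Hence
$$\Psi'(t)\le\sum_ev_e\langle W_eg\,W_eg'\rangle.\tag{3.3}$$

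*Step 2: oscillations.* For the label of $l$, Lemma 3.1(iii) allows
$$W_lg=C\Big[D_lg+\sum_{i\ne l}\Gamma_0(i-l)D_ig\Big].$$

For the digit of an active site $l$, we may take
$$W_lg=CH^{38}\Big[O_l^kg+\sum_{i\ne l,\ i\sim l}\Gamma_k(i-l)O_i^kg\Big].$$
If its group is not balanced, this follows from Lemma 3.1(ii). Otherwise, condition also on the digits outside the group, and let $u$ be the conditional expectation of $g$ given all level-$k$ digits. Let $\mu_\pm$ be the law of the other unrevealed digits of the group given $\xi_l^k=\pm1$. These laws have densities in $[1/\nu,\nu]$ with $\nu=4H^6$. Write
$$\mu_+(u(1,\cdot))-\mu_-(u(-1,\cdot))=(\mu_+-\mu_-)(u(1,\cdot))+\mu_-(\nabla_lu).$$
By (2.4), its absolute value is at most $\nu^2\sum_j\mu_+(|\nabla_ju|(1,\cdot))$, where $j$ runs over $l$ and the other unrevealed members. There are fewer than $N$ of them, all within distance $R$ of $l$. For these sites $\Gamma_k(j-l)\ge2^{-b}$ and $\Gamma_k(i-j)\le2^b\Gamma_k(i-l)$. Lemma 3.1(ii) and $\nu^2N\le CH^{38}$ give the claim for $z=1$. The case $z=-1$ is symmetric.

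Cuts have no effect when $k<k_0$. For $k\ge k_0$ and the cut $e$ of cell $c$ at the edge $(l,l+1)$, we may take
$$W_eg=CH^{38}\sum_{i\text{ with cell }c}\Gamma_k(i-l)O_i^kg.$$
Indeed, given all other cuts, the two laws of the digits differ only on the balanced groups whose windows contain $l$ or $l+1$. These comprise at most $2N$ sites within distance $R$ of $l$. Under both laws their digits are independent of the rest and have density in $[1/\nu,\nu]$. Apply (2.4) and Lemma 3.1(ii) again.

*Step 3: comparison of influences.* For a given revealed set, the probability of a compatible pair of outcomes is the product of their probabilities divided by that of the revealed values. Detaching up to three sites therefore changes it by a factor between $1/2$ and $2$. After detachment, the variables of each such site, taken in both copies, are independent of all other variables.

Detaching $i$ and $j$ gives
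$$\Delta_{ij}\le4q^{-2}\Delta^*_{ij}.\tag{3.4}$$

In a cut or digit stage, the two copies share their level-$k$ cells. By monotonicity, the increments of $g$ in coordinate $i$ over all level-$k$ cells sum to at most $D_ig$. A detached site lies in each cell with probability at most $p$. Thus
$$\langle O_i^kg\,O_j^kg'\rangle\le4p^2\Delta_{ij}.\tag{3.5}$$

For $l\notin\{i,j\}$ we claim that
$$\langle1\{i\sim l\sim j\}O_i^kg\,O_j^kg'\rangle\le Cp^3(\Delta_{ij}+\Delta_{lj}+\Delta_{il}).\tag{3.6}$$
We may assume $i\in A$, $j\in B$ and, by symmetry, $l\notin B$. Detach all three sites and use
$$O_i^kg\le g|_{Y_i=Y_l=2}-g|_{Y_i=Y_l=-1}=(D_ig)|_{Y_l=2}+(D_lg)|_{Y_i=-1}.$$
The right side involves none of the three sites. They all lie in a given cell with probability at most $p^3$, and the increments of $g'$ over the cells sum to at most $D_jg'$. Finally, the events $Y_l=2$ and $Y_i=-1$ each have probability at least $q$. Removing these two substitutions thus costs a factor of at most $1/q$. This proves (3.6).

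*Step 4: summation.* Insert the $W_e$ in (3.3), and put $\Sigma=\sum_{i,j}\Gamma_k(i-j)\Delta_{ij}$. Products of two influences at the same site vanish because $A\cap B=\emptyset$. Using (3.2), we obtain the following bounds.

- The label stage contributes at most $C\Sigma$.
- By (3.5), a cut stage contributes at most $CH^{76}(R/L)p^2\Sigma$.
- In a digit stage, the terms with $l=i$ or $l=j$ contribute at most $CH^{76}p^2\Sigma$, by (3.5). The others contribute at most $CH^{76}p^3R\Sigma$, by (3.6).

Since $R/L=H$ and $pR=H^{26}$, the lemma follows from (3.4). □

We now define
$$\kappa(d)=12C_0\sum_{k\ge0}H_k^{102}p_k^2\Gamma_k(d).\tag{3.7}$$

**Lemma 3.3.** For $k_0$ large, $\kappa$ satisfies the hypothesis of Lemma 2.1 and $Y$ is NA. For nondecreasing $\varphi,\varphi'$ with values in $[0,1]$ and $d\ge1$,
$$|\operatorname{Cov}(\varphi(Y_0),\varphi'(Y_d))|\le Cd^{-a}.\tag{3.8}$$

**Proof.** The $k$th term of the sum in (3.7) is
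$$2^{101\varepsilon k}(R_{k^*}+|d|)^{-b}\le2^{-\varepsilon k}(2^{k_0}+|d|)^{-a}.$$
Hence $\kappa(d)\le C(2^{k_0}+|d|)^{-a}$. Fix $k_0$ so large that the preceding lemmas hold and $\sum_d\kappa(d)\le1/4$.

Run through the stages while changing the law of the signs on $A\cup B$. Keep $\kappa_{ij}=\kappa(i-j)$ within $A$ and within $B$. Start the entries on $A\times B$ at zero, and during a stage of level $k$ raise them at rate $4C_0H_k^{102}p_k^2\Gamma_k(i-j)$. There are at most three stages per level, so these entries never exceed $\kappa(i-j)$.

Let $\Phi$ be the average of $\Psi$ over the current law of the signs. The function $g$ involves only the signs in $A$, and $g'$ only those in $B$. Hence $\nabla_i\nabla_j\Psi=\Delta_{ij}^*$ for $i\in A$, $j\in B$, the differences being taken in the signs. By (2.2) and Lemma 3.2, $\Phi$ is nonincreasing. After the last stage, raise the entries to their full values. By (2.2), this cannot increase $\Phi$ either.

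Initially $\Phi=Eg\,Eg'$, and finally $\Phi=E(gg')$. Thus the sequence with $m$ levels is NA. Since NA is preserved under convergence in distribution [9], $Y$ is NA.

For (3.8), expand $\varphi(Y_i)$ as a function of the label of $i$, plus a multiple of $S_i1\{i\text{ has label }*\}$, plus the Haar series
$$\sum_k\ \sum_{c\text{ of level }k}\varphi_c1\{Y_i\in c\}\xi_i^k.$$
By monotonicity, $\sum_c|\varphi_c|\le1$ at each level. The labels are independent and the digits are conditionally fair. Hence the only correlations between sites $0$ and $d$ come from the two signs and from two digits in the same balanced group. Both sites lie in a given cell with probability at most $2p_k^2$. The covariance is thus bounded in absolute value by
$$\kappa(d)+\sum_{k:R_k\ge d}2p_k^2\le Cd^{-a},$$
since $p_k^2\le R_k^{-b}$. □

**Lemma 3.4.** Put $\gamma=\varepsilon\delta/20$. With probability at least $1-C\exp(-n^\gamma)$,
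$$\big|\#\{1\le i\le n:Y_i\in I\}-(1-3q)n|I|\big|\le Cn^{-2\gamma}\sqrt{nh}$$
for all $h\in[n^{-1+\delta},n^{-\delta}]$ and all intervals $I\subset[0,1)$ with $|I|\le h$.

**Proof.** Let $n$ be large and choose $m$ with $1/n\le p_m<2/n$. There are fewer than $2n$ cells of levels $k\le m$, and $H_k\le n^\varepsilon$ for these levels. For such a cell $c$, let $T_c$ be the number of its sites in $[1,n]$, and let $s_c$ be the sum of their level-$k$ digits. We show that each of the following statements fails with probability at most $Cn\exp(-n^{2\gamma})$.

(a) *$T_c\le n^{2\gamma}np$, and the number of active sites in $[1,n]$ is within $n^{\gamma+1/2}$ of its mean.* This follows from (2.6) and Hoeffding's inequality.

(b) *$|s_c|\le2n^{2\gamma}H^{3/2}\sqrt{np}$.* Condition on the level-$k$ cells and cuts. Any $r$ digits of one group have a symmetric law with density at most $2H^3$. Their sum has moment generating function at most
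$$1+2H^3(\cosh^r\lambda-1)\le\exp(H^3r\lambda^2).$$
The groups are independent, so Chernoff's bound and (a) apply.

(c) *If $n^{-1+\delta/2}\le p\le n^{-\delta/2}$, then $|s_c|\le n^{2\gamma}\sqrt{np/H}+2N$.* Here $k\ge k_0$, $H\ge n^{10\gamma}$, $R\le n$ and $n/L\ge n^{\delta/4}$. By (2.6) and binomial estimates for the cuts, the following hold outside an event of probability $Cn\exp(-n^{2\gamma})$:

- every window of $c$ meeting $[1,n]$ has at most $R$ sites;
- the group of every such window has at most $N/2=8pR$ members;
- at most $2n/L$ edges inside $[1,n]$ are cut.

Condition on cells and cuts with these properties. The windows not contained in $[1,n]$ contribute at most $2N$ to $|s_c|$. In each other window, the law of the digits is a mixture of the uniform law, with weight $1/Z_r$, and a symmetric law whose sum is bounded by $\sigma$. Also $Z_r\ge C^{-1}H^3\sigma/\sqrt N$, so $N/Z_r\le C\sigma^2$. For $\lambda^2N\le1$, the moment generating function of the sum is therefore at most
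$$e^{\lambda^2\sigma^2/2}+Z_r^{-1}(e^{\lambda^2N/2}-1)\le e^{C\lambda^2\sigma^2}.$$
Since $\sigma^2n/L=np/H$, Chernoff's bound with $\lambda^2=H/(np)$ proves (c). This choice is allowed because $\lambda^2N\le16n^{27\varepsilon-\delta/2}$.

Assume that (a)–(c) hold for all cells, and expand $1_I$ in the Haar basis through level $m-1$. At level $k$, at most two of the sums $s_c$ appear, with coefficients bounded by $\min(1,h/p)$. Note that
$$\min(1,h/p)\sqrt{np}=\sqrt{nh}\,\min\big(\sqrt{p/h},\sqrt{h/p}\big).$$
After division by $\sqrt{nh}$, a level covered by (c) contributes at most $C(n^{-3\gamma}+n^{26\varepsilon-\delta/2})$. Any other level contributes at most $Cn^{2\gamma+3\varepsilon/2-\delta/4}$, by (b). The remainder of the expansion is bounded by 1 and supported on two cells of level $m$. By (a), it and the centered constant term contribute at most $Cn^{2\gamma-\delta/2}$. The total is $O(n^{-3\gamma}\log n)$. □

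## 4. Main results

We begin with the lower bound. Its proof uses the customary separation of short and long lags, but needs no joint densities.

**Theorem 4.1.** Suppose **A1** and **A2** hold and $h=h_n\to0$.

(i) If $\sum_{j>m}\alpha_j=o(1/m)$, then for every $x$,
$$\liminf_n\,nh\operatorname{Var}\hat f_{n,h}(x)\ge f(x)\int K^2.$$
Consequently, if $0<\eta<(f(x)\int K^2)^{1/2}$, there is $c>0$ such that for large $n$,
$$P\big(\sqrt{nh}\,|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|>\eta\big)\ge ch/n.\tag{4.1}$$

(ii) If $K$ is Lipschitz, $EX_1^2<\infty$ and $\sum_{j>m}|\operatorname{Cov}(X_1,X_{1+j})|=o(m^{-2})$, then
$$\liminf_n\,nh\int\operatorname{Var}\hat f_{n,h}(x)\,dx\ge\int K^2.$$

**Proof.** Put $K_i=K((x-X_i)/h)$. Since $K\ge0$,
$$\operatorname{Cov}(K_1,K_{1+j})\ge-(EK_1)^2\ge-M^2h^2.$$
By (2.1), the same covariance is at least $-V^2\alpha_j$. Hence
$$nh\operatorname{Var}\hat f_{n,h}(x)\ge\frac{EK_1^2}{h}-(2m+1)M^2h-\frac{2V^2}{h}\sum_{j>m}\alpha_j.$$
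Take $m=\lceil t/h\rceil$, and let $n\to\infty$ and then $t\to0$. This proves the variance bound. The square of the variable in (4.1) is at most $\|K\|_\infty^2n/h$, which gives (4.1).

For (ii), NA implies $G_j\le0$, so $\iint|G_j|=|\operatorname{Cov}(X_1,X_{1+j})|$. Integrating (2.1) in $x$ and using the Cauchy–Schwarz inequality gives
$$\int|\operatorname{Cov}(K_1,K_{1+j})|\,dx\le h^{-1}\|K'\|_2^2\,|\operatorname{Cov}(X_1,X_{1+j})|.$$
Also $\int(EK_1)^2dx\le Mh^2$. Therefore
$$nh\int\operatorname{Var}\hat f_{n,h}\ge\int K^2-(2m+1)Mh-\frac{2\|K'\|_2^2}{h^2}\sum_{j>m}|\operatorname{Cov}(X_1,X_{1+j})|,$$
and the same choice of $m$ finishes the proof. □

**Theorem 4.2.** Let $a\in(1,2)$, $\delta\in(0,1/2)$ and $q\in(0,1/4)$. There are $\gamma>0$ and a strictly stationary NA sequence $\{U_i\}$, uniform on $(0,1)$, with the following properties. For any bounded density $f$, the variables $X_i=F^{-1}(U_i)$ are strictly stationary and NA, with density $f$, and:

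(i) $\alpha_j\le Cj^{-a}$. If $EX_1^2<\infty$, then also $|\operatorname{Cov}(X_1,X_{1+j})|\le Cj^{-a}$.

(ii) If $K$ satisfies **A2** and has compact support, and $J$ is an interval with $F(J)\subset[2q,1-2q]$, then
$$P\Big\{\sup_{n^{-1+\delta}\le h\le n^{-\delta}}\ \sup_{x\in J}\sqrt{nh}\,\big|\hat f_{n,h}(x)-E\hat f_{n,h}(x)\big|>n^{-\gamma}\Big\}\le C\exp(-n^\gamma).\tag{4.2}$$

The constants $C$ may depend on $a,\delta,q,f$ and $K$.

**Proof.** Let $\vartheta_i$ be independent uniform variables on $(0,1)$, independent of $Y$. Put
$$U_i=\begin{cases}\frac32q\,\vartheta_i,&Y_i=-1,\\[2pt] \frac32q+(1-3q)Y_i,&Y_i\in[0,1],\\[2pt] 1-\frac32q\,\vartheta_i,&Y_i=2.\end{cases}$$
Then $U$ is strictly stationary with uniform marginals. Given $Y$, the $U_i$ are independent, and each is stochastically increasing in its own $Y_i$. By Lemma 3.3, $U$ is NA, and hence so is $X$.

Let $\psi$ be the indicator of an upper half-line or, when $EX_1^2<\infty$, the identity. Then $E(\psi(X_i)\mid Y_i)$ is a bounded nondecreasing function of $Y_i$. Conditional independence and (3.8) give (i).

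For (ii), let $F_n$ be the empirical distribution function. Integration by parts and $\int dK=0$ give
$$\hat f_{n,h}(x)-E\hat f_{n,h}(x)=\frac1h\int\big[(F_n-F)(x-hu)-(F_n-F)(x)\big]\,dK(u).$$
Take $x\in J$, $u$ in the support of $K$, and $n$ large. Up to sign, the bracket is $1/n$ times the centered count of the $Y_i$ in a subinterval of $[0,1)$ of length at most $Ch$. Split it into boundedly many intervals of length at most $h$. On the event of Lemma 3.4, the supremum in (4.2) is then at most $CVn^{-2\gamma}$, which is less than $n^{-\gamma}$ for large $n$. □

Together, the two theorems identify 2 as the critical decay exponent of $\alpha_j$. They leave open the stationary case $\alpha_j\asymp j^{-2}$.

## 5. Some examples

**Example 5.1.** Suppose that $f$ and $f''$ are bounded, and that $K$ is symmetric, compactly supported and satisfies **A2**. Apply Theorem 4.2 with $\delta=1/10$ and $h_n=n^{-(1+2\gamma)/5}$. The bias is $O(h_n^2)$, so (4.2) and the Borel–Cantelli lemma give
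$$\sup_{x\in J}|\hat f_{n,h_n}(x)-f(x)|=O\big(n^{-2/5-4\gamma/5}\big)\quad\text{a.s.}$$
The sequence $U$ does not depend on $f$. For independent observations, the minimax rate over such densities is $n^{-2/5}$, even at one point [13].

**Example 5.2.** The covariances in Section 5 of [6] are either geometric or of order $j^{-a}$ with $a>3$. Both satisfy the condition of Theorem 4.1(ii). The bias does not depend on the joint law. Hence, for a Lipschitz kernel, every sequence satisfying **A1** with such covariances has mean integrated squared error at least $1-o(1)$ times that of an independent sample. By Remark 1, the pointwise bound also applies in the geometric case and when $a>6$. For stationary sequences, our results do not decide covariance exponents in $[2,3]$.

**Example 5.3.** Without stationarity, the borderline cases can be settled. The proof of Theorem 4.1 applies to identically distributed NA sequences, with $\alpha_j$ and the covariances replaced by suprema over pairs at distance $j$. It uses continuity of $f$ only at $x$. In this setting, neither $o$ can be replaced by $O$.

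We use a random $(0,1)$-sequence in base 2, in the terminology of [11]. Make all sites active, and at level $k$ use the fixed windows $(r2^{k+1},(r+1)2^{k+1}]$. Inductively, each dyadic block of $2^k$ sites has one site in every level-$k$ cell, so every group is a pair. Give each pair opposite digits, in random order, independently.

Let $Y^k$ list the left endpoints of the level-$k$ cells. Given $Y^k$, the vector $Y^{k+1}$ consists of independent antithetic pairs, so it is conditionally NA. The conditional law of the digits on any set of sites depends only on the cells of those sites. If $y\le y'$ are possible values of $Y_A^k$, we can therefore use the same digits wherever $y_i=y'_i$. At the other sites, any digits preserve the order. Hence $E(g(Y_A^{k+1})\mid Y^k)$ is a nondecreasing function of $Y_A^k$ for nondecreasing $g$. By induction, each $Y^k$ is NA. So is the limit $X$, which has uniform marginals.

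Suppose the smallest dyadic block containing $i$ and $j$ has length $2^{k+1}$. These sites can share a group only at level $k$. Their joint distribution function thus differs from the product only on the diagonal squares of side $2^{-k}$, and there by at most $4^{-k}$. Hence $\alpha_j=O(j^{-2})$ and the covariances are $O(j^{-3})$. On the other hand, $[1,n]$ is a union of at most $1+\log_2n$ dyadic blocks, each with counting error at most 1 on every half-line. Therefore
$$\sup_x|\hat f_{n,h}(x)-E\hat f_{n,h}(x)|\le\frac{V(1+\log_2n)}{nh}\quad\text{a.s.}\tag{5.1}$$

**Remark 2.** A deterministic bound such as (5.1) is impossible under **A1**. Fix $t$ with $0<F(t)<1$. Suppose that runs above $t$ and runs at or below $t$ have finite maximal lengths $r$ and $r'$. By NA and stationarity, the event
$$\{X_1,\dots,X_r>t\}\cap\{X_{r+2},\dots,X_{r+r'+1}\le t\}$$
has probability at least the product of two positive probabilities. On this event $X_{r+1}$ extends one of the runs, which is a contradiction. So for every $n$, the whole sample lies on one side of $t$ with positive probability. Take $t$ to be the midpoint of a compact interval on which $f>0$, with $K$ compactly supported and $h$ small. With positive probability, the estimator then vanishes at an endpoint of that interval.
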